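\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[UKenglish]{babel}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\NN{\mathcal{N}}
\newcommand\DD{\mathbb{D}_{1,3}}
\newcommand\ReLU{\operatorname{ReLU}}
\newcommand\poly{\operatorname{poly}}
\newcommand\spike{\operatorname{spike}}

\title{Landmarks for Neural Networks: Learning Deep Width-Two\\
ReLU Networks from Queries under the Uniform Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

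\begin{document}
\maketitle

\begin{abstract}
A $\ReLU$ network $\NN\colon[0,1]\to\R$ of width $2$ can have a number of
affine pieces exponential in its depth. We prove that it can nevertheless be
reconstructed from black-box access in polynomial time. Given exact value
queries to a width-$2$ network with rational weights, a bound $S$ on its
encoding size, and $\varepsilon>0$, a randomised algorithm running in time
$\poly(S,1/\varepsilon)$ outputs a network, of larger width, that is
\emph{equal} to $\NN$ outside a set of measure $\varepsilon$. The depth is
arbitrary and the weights need not be generic.

If one-way functions exist, this is sharp in two ways. No such algorithm
exists at width $3$. Nor does one exist at width $2$ when accuracy is measured
on the discrete Cantor-like encoding set used in hardness proofs for
verification, even though queries may be asked anywhere in $[0,1]$. Learning
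therefore becomes intractable at width exactly $3$ on the interval, and at
width exactly $2$ on the encoding set.

The algorithm uses one property of width $2$: every interval on which the
network is not affine has an affine copy through one of polynomially many
points. Its main component is a \emph{landmark gadget}, which aligns two copies
although their offset and scale are unknown. The same algorithm approximately
recovers a grammar-compressed string from random access, in time polynomial in
the size of the grammar.

\medskip
\noindent\textbf{Keywords:} Deep narrow networks, Query learning, Model
extraction, Complexity theory, String attractors
\end{abstract}

\section{Introduction}

The analysis of a neural network can start from its weights, or only from its
input--output behaviour. Verification is the basic problem of the first kind.
The basic problem of the second kind is \emph{learning from queries}, also
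called model extraction: by evaluating an unknown network at points of our
choice, can we build a network that agrees with it on almost all inputs? A
positive answer means that the architecture cannot hide its function. A
cryptographic obstruction means that it can run a program with a secret key
and expose only the result. We determine the width at which one case turns
into the other, for $\ReLU$ networks with one input.

\paragraph*{Deep, narrow networks.}
Bournez, Cohen, Cohen and Wurm~\cite{BCCW} treat a network of bounded width as
a program on a few real registers, and ask how many registers make its
analysis hard. They show that verification is polynomial at width $1$, and
NP-complete at width $3$ when the input ranges over a discrete Cantor-like
encoding set. A fractal gadget extends the hardness to all of $[0,1]$, at
width $4$. Iterated networks are treated in~\cite{BCW}. In both papers the
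passage from the encoding set to a convex domain costs one neuron, and neither
proves this cost necessary.

\paragraph*{Why learning in the narrow regime.}
Width $2$ is the first non-trivial case, and it looks hard. Depth $L$ produces
$2^{L}$ affine pieces~\cite{Tel}, so a learner sees a negligible fraction of
them. Breakpoints created by the first layers can be exponentially rare among
those created by the last. Moreover, on suitably encoded inputs a width-$2$
network evaluates any Boolean circuit (Lemma~\ref{lem:circuit}), including a
pseudorandom function.

\paragraph*{Width as a parameter for learning.}
Known polynomial-time query algorithms restrict the depth. Chen, Klivans and
Meka~\cite{CKM} learn all networks with one hidden layer under the Gaussian
distribution. Daniely and Granot~\cite{DG} recover a class of networks with
two hidden layers, under general position assumptions. The attack of Carlini,
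Jagielski and Mironov~\cite{CJM} applies to deeper networks, without a
worst-case polynomial bound. In the other direction, Chen, Gollakota, Klivans
and Meka~\cite{CGKM} prove cryptographic hardness with queries at constant
depth and unbounded width. These results concern many inputs and are
incomparable with ours. To our knowledge, no worst-case polynomial-time
algorithm was known for unbounded depth at any width above $1$.

\paragraph*{Main contribution.}
We prove that \emph{rational width-$2$ networks of arbitrary depth are
learnable in polynomial time from exact value queries, under the uniform
distribution on $[0,1]$} (Theorem~\ref{thm:main}). The hypothesis is a wider
$\ReLU$ network which equals the target outside a set of measure
$\varepsilon$. Some exceptional set is unavoidable, since a network can hide
an exponentially thin spike. The degree of the polynomial is very large, and
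we make no practical claim.

The proof covers every piecewise-affine function with short rational
coefficients and a small \emph{affine attractor}
(Theorem~\ref{thm:general}). This is a continuous version of the string
attractors of Kempa and Prezza~\cite{KP}. It also yields approximate recovery
of compressible strings from random access (Corollary~\ref{cor:strings}).

\paragraph*{Matching hardness results.}
Assuming one-way functions, the classification is complete:
\begin{center}\small
\begin{tabular}{lccc}
uniform distribution on & width $1$ & width $2$ & width $\ge3$\\\hline
the encoding set & polynomial & hard (Theorem~\ref{thm:encoded}) & hard\\
$[0,1]$ & polynomial & polynomial (Theorem~\ref{thm:main}) &
hard (Theorem~\ref{thm:three})
\end{tabular}
\end{center}
For learning, then, moving hardness from the encoding set to the interval
costs exactly one neuron. We do not settle the verification questions left
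open in~\cite{BCCW}.

\paragraph*{Technical highlights.}
A small attractor means that, at each scale, polynomially many windows contain
copies of all the others. The function thus has a short description by
pointers, as in a block tree~\cite{Block}. The difficulty is to find the
pointers, since each has exponentially many possible offsets and scales. We
find them by selecting breakpoints, the landmarks, in a way that depends only
on the surrounding graph of the function. Landmarks are thinned out from fine
to coarse scales, an idea taken from locally consistent parsing of
strings~\cite{MSU,Jez,KK}.

Those parsing methods have the whole string, or its grammar, at hand. With
queries alone, two new problems arise. First, a landmark is defined from many
landmarks of the previous scale, so direct evaluation takes exponential time.
We replace each level by learned tables, which makes the cost additive.
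Second, a long periodic stretch may have defects too rare to find, so it has
no evident end. We give it a canonical end by following a random density
threshold down through the scales.

\paragraph*{Organisation.}
Section~\ref{sec:def} defines the problem and shows that width-$2$ networks
have small attractors. Section~\ref{sec:aux} develops the tools.
Section~\ref{sec:restricted} treats the encoding set.
Section~\ref{sec:landmark} builds the landmark gadget, proves the main
theorem, and ends with the lower bound at width $3$.

\section{Definitions}\label{sec:def}

\subsection{Neural network model}

We use the model of~\cite{BCCW}. A network of width $k$ and depth $L$ consists
of $L$ layers of $k$ neurons between two affine maps. Each neuron applies
$\ReLU(t)=\max(t,0)$ to an affine function of the previous layer. All
coefficients are rational, and their total bit-length is the \emph{encoding
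size}. A word $\alpha\in\{0,1\}^m$ is encoded by
$x(\alpha)=\sum_{i=1}^m(3-2\alpha_i)4^{-i}$. These $2^m$ points form the
\emph{encoding set} $\DD^{(m)}$.

\begin{definition}[Learning from queries]
Width $k$ is \emph{learnable} under a distribution on $[0,1]$ if some
randomised algorithm does the following for every width-$k$ network $\NN$ of
encoding size at most $S$. It receives $S$ and $\varepsilon$, may ask for the
exact value $\NN(x)$ at any rational $x\in[0,1]$, and runs in time
$\poly(S,1/\varepsilon)$. With probability at least $2/3$, it outputs a
network $h$ of any width with $\Pr_x[h(x)\ne\NN(x)]\le\varepsilon$. For the
uniform distribution on $\DD^{(m)}$, it also receives $m\le S$.
\end{definition}

\subsection{Repetition in a real input: affine attractors}

\begin{definition}[Affine attractor]
Let $f$ be continuous and piecewise affine. A \emph{copy} of a compact
interval $I$ is an injective affine map $\varphi$ from $I$ into the domain of
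$f$ such that $f\circ\varphi=f$ on $I$. A finite set $A$ is an \emph{affine
attractor} if every compact interval on which $f$ is not affine has a copy
whose image meets $A$.
\end{definition}

In the plane, one $\ReLU$ fixes a half-plane and sends everything else to its
boundary. Park et al.~\cite{Park} use this picture for lower bounds on
approximation. Here it gives the only fact about width $2$ that we need.

\begin{lemma}[Width $2$ has small attractors]\label{lem:attractor}
A network $f\colon[0,1]\to\R$ of width $2$ and depth $L$ has an affine
attractor of size $O(L^5)$.
\end{lemma}

\begin{proof}
Apply the $2L$ $\ReLU$s one at a time. Let $h_t\colon[0,1]\to\R^2$ be the
state after $t$ of them, including the affine map that precedes the next one.
Each $\ReLU$ either fixes a point or sends it to a coordinate axis. By
induction, the image of $h_t$ lies in a union of $t+1$ lines.

Define subdivisions $\mathcal P_t$ of $[0,1]$, starting from the trivial one.
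An interval of $\mathcal P_t$ is cut at the zero of the next rectified
coordinate if this coordinate takes both signs on it. Then $h_t$ is affine on
each interval of $\mathcal P_t$. It maps every new cut point to a transversal
intersection of the axis with one of the $t+1$ lines. Hence the endpoints of
$\mathcal P_t$ have $O(L^2)$ distinct images under $h_t$, and its intervals
have $O(L^4)$ distinct images. For each $t$ and each image segment that is cut
at this step, choose one interval with that image and put its cut point in
$A$.

Suppose $f$ is not affine on $I$. Let $t$ be the last step at which $I$ lies
in some $J\in\mathcal P_t$. Then $J$ is cut at a point of $I$. If $J'$ is the
chosen interval with the same image, then
$\varphi=(h_t|_{J'})^{-1}\circ h_t|_I$ is a copy of $I$. It sends the cut
point into $A$.
\end{proof}

\paragraph*{Standing conventions.}
We extend the target to $\R$ as $f(\min(|x|,1))$, and replace $A$ by
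$A\cup(-A)\cup\{0,\pm1\}$. Since $f$ is now even, copies can be chosen
\emph{increasing}, and from now on they are. We fix one sufficiently large
integer $n\ge1/\varepsilon$ such that
\begin{itemize}
\item $|A|\le n$;
\item breakpoints, slopes and intercepts have numerators and denominators of
absolute value at most $2^n$;
\item distinct breakpoints are at least $2^{-n}$ apart.
\end{itemize}
For a width-$2$ network we can take $n=\poly(S,1/\varepsilon)$. Indeed, for a
fixed activation pattern each neuron is affine in $x$, with coefficients of
polynomial bit-size.

The \emph{germ} of $f$ at $x$ consists of its value and its two one-sided
slopes. If $x$ has denominator $d$, the germ is obtained from the values at
$x$ and $x\pm2^{-n-1}/d$. We therefore let queries return germs.

``Polynomial'' means polynomial in $n$. A computation is \emph{reliable} if it
takes polynomial time and errs with probability $2^{-\Omega(n)}$. For
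instance, sampling reliably estimates all the probabilities of a discrete
distribution to any inverse polynomial accuracy. We perform polynomially many
reliable computations, and assume that they all succeed.

\section{Auxiliary Results}\label{sec:aux}

Copies change the scale as well as the position. A breakpoint carries its own
scale, given by the adjacent slopes, and we use it to make all decisions
invariant under copying.

A \emph{chart} is a pair $F=(a,u)$, with \emph{point} $a$ and \emph{unit}
$u>0$. We identify it with the map $t\mapsto a+ut$. Its \emph{view} is
$f\circ F$, and its \emph{$\Gamma$-view} is the restriction of the view to
$(-\Gamma,\Gamma)$. A function of charts is \emph{$\Gamma$-local} if it
depends only on the $\Gamma$-view. Charts occurring in its value are always
written relative to its argument. A set is $\Gamma$-local if its indicator
function is.

For a breakpoint $a$, let $\sigma(a)>0$ be the larger absolute value of the
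two slopes at $a$. A \emph{frame} is a chart $(a,2^\rho/\sigma(a))$, where $a$
is a breakpoint and the \emph{rank} $\rho$ is an integer with $|\rho|\le4n$.
Whether a chart is a frame, and its rank, can be read from the germ of its
view at $0$. There are $2^{O(n)}$ frames, with units in $[2^{-5n},2^{5n}]$. A
set of frames is \emph{$B$-sparse} if, for every $r$, each interval of length
$r$ contains the points of at most $B$ of its frames with unit in $[r,2r]$.

\begin{lemma}[Few views]\label{lem:views}
For $\Gamma\ge1$, a $B$-sparse, $\Gamma$-local set of frames has
$O(n^2\Gamma B)$ distinct $\Gamma$-views.
\end{lemma}

\begin{proof}
For $F$ in the set, take a copy $\varphi$ of $F([-\Gamma,\Gamma])$ that meets
$A$. Then $\varphi\circ F$ is a frame with the same $\Gamma$-view, so it
belongs to the set. Its point is within $\Gamma$ units of $A$. There are at
most $n$ points in $A$ and $O(n)$ dyadic ranges of units, and each choice
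leaves $O(\Gamma B)$ frames.
\end{proof}

\begin{definition}[Finders and mass]
A \emph{finder} is a randomised procedure whose input is an interval
$[x,x+r]$, called the \emph{seed}. It sees the seed only by querying the
$200$-view of $(x,r)$. It fails, or returns an auxiliary state, or returns a
frame $(a,u)$ with $|a-x|<200r$ and $r\le u<2r$. Give seeds the measure
$\mu=dx\,dr/r^2$, which is invariant under increasing affine maps. The
\emph{mass} of a frame $F$ for a finder $P$ is
\[
 \int\Pr[P(I)\text{ returns the frame }F]\,d\mu(I).
\]
\end{definition}

We turn mass into an exactly computable property by randomising a threshold,
as is done in replicable algorithms~\cite{ILPS}.

\begin{lemma}[Listing heavy frames]\label{lem:heavy}
Let $P$ be a polynomial-time finder, and let $\tau,\xi$ be inverse polynomial.
Draw $\tau_P$ uniformly from $[\tau,2\tau]$, and call a frame \emph{heavy} for
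$P$ if its mass is at least $\tau_P$. The heavy frames form a $500$-local,
$O(1/\tau)$-sparse set. With probability at least $1-\xi$ over $\tau_P$, one
can reliably
\begin{enumerate}
\item decide whether any given frame is heavy, by querying its $500$-view;
\item for any chart $(a,u)$ and polynomial $R$, list the heavy frames with
point within $Ru$ of $a$ and unit in $[u/12,12u]$, by querying the
$(R+6000)$-view.
\end{enumerate}
\end{lemma}

\begin{proof}
Only seeds with $u/2<r\le u$ and $|x-a|<200u$ contribute to the mass of
$(a,u)$. With the invariance of $\mu$, this shows that mass is $500$-local. It
also shows that the frames counted in the definition of sparsity have total
mass $O(1)$.

By Lemma~\ref{lem:views}, the masses that are at least $\tau/2$ take
$O(n^2/\tau)$ values. So with probability at least $1-\xi$, every mass is at
distance $\Omega(\xi\tau^2/n^2)$ from $\tau_P$. In both tasks the contributing
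seeds lie in an explicit set of polynomial measure. Run $P$ on random seeds
from this set, and estimate all the masses to within half that distance.
\end{proof}

The next lemma replaces a slow local computation by a fast one. The fast
version must also reject irrelevant charts, which can have exponentially many
views. This is possible if the relevant frames are distinguished at all
smaller scales. Given a set of \emph{marked} frames and an integer $g$, call a
frame of rank $\rho$ \emph{tame} if any $g$ consecutive ranks in $[-4n,\rho]$
include one whose frame at the same point is marked.

\begin{lemma}[Tables]\label{lem:table}
Let the marked frames form a $B'$-sparse set, and let $Q$ be a function of
charts that equals $\bot$ except on tame frames. Suppose that marks and $Q$
are $\Gamma$-local, and can be computed reliably by querying the
$\Gamma$-view. One can maintain a deterministic predictor for $Q$, called a
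\emph{table}, with the following properties.
\begin{enumerate}
\item It queries only the $\Gamma$-view.
\item Given a chart on which it errs, it can be updated reliably.
\item The total number of updates, and the number of queries and comparisons
in one prediction, are $O(n^3\Gamma2^gB')$.
\end{enumerate}
In particular, the bound in (3) does not depend on the time needed to compute
$Q$.
\end{lemma}

\begin{proof}
Let $\mathcal D_\rho$ consist of the frames of rank $\rho$ for which one of
the $g$ next smaller frames at the same point is marked. If $\rho<-4n+g$, let
it consist of all frames of rank $\rho$. This set is $\Gamma$-local and
$O(2^gB')$-sparse; in the second case this follows from the separation of
breakpoints. So it has $O(n^2\Gamma2^gB')$ distinct $\Gamma$-views.

For each $\rho$ we keep two decision trees, predicting respectively the mark
and $Q$ on $\mathcal D_\rho$. They are like the classification trees of
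automata learning~\cite{KV}. An inner node compares the germ of the view at a
stored position with a stored germ. A leaf holds an example from
$\mathcal D_\rho$ that reaches it, and predicts the true value on that
example. An empty tree predicts a default value, and its first error creates a
leaf.

Suppose a tree errs on $F\in\mathcal D_\rho$, at a leaf holding $F'$. Run the
reliable computation on $F$ and $F'$ with the same coins. The outputs differ,
so there is a first query with different answers. Split the leaf on this
query. Examples in different leaves have different $\Gamma$-views, which
bounds the size of the tree.

The table returns $\bot$ if its input is not a frame. Otherwise it predicts
the marks at the same point, from rank $-4n$ up to the rank of the input. It
returns $\bot$ as soon as it predicts $g$ consecutive unmarked ranks. If this
never happens, it applies the tree for $Q$. When the table errs, some tree has
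erred. The first such error is on a frame in the domain of that tree, because
all the earlier marks were right. We locate it by computing the true values,
and update that tree.
\end{proof}

We next locate a boundary in a binary sequence $s\colon\Z\to\{0,1\}$ so that
the result does not depend on the exact starting point. Let $d_j(t)$ be the
mean of $s$ over the $3^j$ integers centred at $t$. Then
\begin{equation}\label{eq:means}
 |d_j(t+1)-d_j(t)|\le3^{-j},\qquad
 d_j(t)=\tfrac13\sum_{e=-1}^{1}d_{j-1}(t+e3^{j-1})\quad(j\ge1).
\end{equation}
Fix a threshold $\beta$ that is not a triadic rational, and integer offsets
$o_j\in[3^j,2\cdot3^j)$. An integer $c$ is a \emph{$j$-crossing} if $\beta$
lies between $d_j(c)$ and $d_j(c+1)$. If $j\ge1$, then \eqref{eq:means} gives
a $(j-1)$-crossing within $3^{j-1}$ of $c$. The \emph{child} of $c$ is the
least $(j-1)$-crossing that is at least $c-o_j$. Taking children repeatedly
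leads to a $0$-crossing, the \emph{foot} of $c$, which is within $3^{j+1}$ of
$c$.

\begin{lemma}[Canonical descent]\label{lem:descent}
Let $N,1/\eta,1/\xi$ be polynomial. Let $\mathcal Z$ be a family of binary
sequences. Suppose that for each $j\le2n$, one word $W_j$ of length at most
$N3^j$ contains the factor $s[t-4\cdot3^j,\,t+4\cdot3^j]$ whenever
$s\in\mathcal Z$ and $d_j(t)\ge1/2$. Draw $\beta$ uniformly from a subinterval
of $(0.9,1)$ of length $2\eta$, and draw the offsets uniformly.

There is an inverse polynomial $\delta$, depending only on $n,N,\eta,\xi$,
such that with probability at least $1-3\xi$ the following hold for all
$s\in\mathcal Z$ and $j\le2n$.
\begin{enumerate}
\item For any range of $O(3^j)$ indices, one can reliably compute, by querying
$s$, a set $\widehat C$ with two properties. Every $j$-crossing in the range
is within $\delta3^j/2$ of $\widehat C$. Every point of $\widehat C$ is within
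$\delta3^j/2$ of a $j$-crossing.
\item Let $j\ge1$ and let $t$ be within $\delta3^j$ of a $j$-crossing $c$.
Compute $\widehat C$ at scale $j-1$ for the range $[t-3^{j+1},t+3^j]$. Its
least point that is at least $t-o_j$ is within $\delta3^{j-1}/2$ of the child
of $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Pad the words with zeros to define the means at all their positions. We
exclude three events, each of probability at most $\xi$.

First, by \eqref{eq:means}, a given position is a $j$-crossing with
probability at most $3^{-j}/(2\eta)$. Count the $j$-crossings and
$(j-1)$-crossings in $W_j$, and sum over $j$. By Markov's inequality we may
assume that the total is at most $X=2N(2n+1)/(\eta\xi)$. Put
$\delta=\xi/(5X^2)$.

Second, suppose $\delta3^j\ge1$. For a $j$-crossing $c$ and a $(j-1)$-crossing
$c'$ in $W_j$, the probability that $|c-o_j-c'|\le2\delta3^j$ is at most
$5\delta$. We may assume that this never happens.

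Third, cut each $W_j$ into groups of $\lceil\delta3^j/2\rceil$ consecutive
positions. There are at most $9nN/\delta$ groups in all. Put
$\gamma=\xi\eta\delta/(100nN)$. We may assume that $\beta$ is at distance more
than $4\gamma$ from the minimum and the maximum of $d_j$ on every group. If
$|d_j(t)-\beta|\le4\gamma$, these two extremes then lie on opposite sides of
$\beta$, so the group of $t$ contains a crossing.

The last two conclusions concern factors around positions with $d_j\ge1/2$.
They therefore hold in every $s\in\mathcal Z$.

For (1), if $3^j\le1/\gamma$, compute the crossings exactly. Otherwise,
estimate $d_j$ to within $\gamma$ on a grid of spacing $\lceil\gamma3^j\rceil$
covering the range. Keep the points whose estimate is within $3\gamma$ of
$\beta$. The grid point nearest to a crossing is kept. A kept point has
$|d_j-\beta|\le4\gamma$, so it is within $\delta3^j/2$ of a crossing.

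For (2), if $\delta3^j<1$ then $t=c$ and $\widehat C$ is exact. Otherwise no
$(j-1)$-crossing is within $2\delta3^j$ of $c-o_j$. So a point of
$\widehat C$ is at least $t-o_j$ exactly when the crossing near it is at least
$c-o_j$. The claim follows from (1).
\end{proof}

To \emph{jitter} an index at scale $j$ is to add to it a uniform integer of
absolute value at most $\delta3^j/2$. The \emph{descent from $(j,t)$} returns
$t$ if $j=0$. Otherwise it computes the point in (2), jitters it at scale
$j-1$, and continues from there. If $t$ is within $\delta3^j$ of a
$j$-crossing, the descent returns exactly the foot of that crossing. The
jitter does not affect this result; it is used in Claim~\ref{claim:tame}.

The last lemma serves the lower bounds. It uses base-$4$ digit manipulation in
the manner of~\cite{SS,BCCW}.

\begin{lemma}[Circuits in one register]\label{lem:circuit}
Given a Boolean circuit $C$ with $m$ inputs and a rational $\nu$, one can
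construct in polynomial time instructions
\[
 b_j\gets[\,y\ge\vartheta_j\,],\qquad
 y\gets\lambda_jy+\mu_j+\nu_jb_j,\qquad
 \lambda_j\in\{1,4\},\quad j=1,\dots,T,
\]
and a linear system $Hb=c$ with bounded integer coefficients, such that:
\begin{enumerate}
\item started from $y=\sum_i\alpha_i4^{-i}$, the run ends at $\nu C(\alpha)$,
and every tested value is at distance at least $1/48$ from its threshold;
\item the solutions of $Hb=c$ in $\{0,1\}^T$ are exactly the
\emph{transcripts} $b$ of these $2^m$ runs.
\end{enumerate}
The slopes $\lambda_j$ do not depend on the values of constants wired into
$C$.
\end{lemma}

\begin{proof}
Keep a cyclic tape of bits as $y=\sum_{p\le w}e_p4^{-p}$, with blank cellsequal to $0$. The threshold $1/6$ reads $e_1$, and the threshold $7/24$ reads
$e_1\wedge e_2$, both with the stated margin. The update
$y\gets4y+(4^{-w}-1)e_1$ rotates the tape. An update of slope $1$ writes a
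constant, the tested bit, or its negation into a blank cell. We can thus copy
two wires into adjacent cells and write their conjunction, and so evaluate
$C$. Finally, erase the cells by $y\gets4y-e_1$, with the output cell last,
adding $\nu e_1$ in the last instruction.

For (2), whenever $C$ takes the conjunction of wires $v$ and $v'$, compute all
four indicators $e_{pq}=[v=p,\,v'=q]$. Over $\{0,1\}$ they are determined by
$\sum e_{pq}=1$, $v=e_{10}+e_{11}$ and $v'=e_{01}+e_{11}$. Each $b_j$ reads a
fixed wire or a blank, and every wire is read. Add linear equations for
negations, constants and blanks, and equate all readings of the same wire.
\end{proof}

By~\cite[Lemma~3.1]{BCCW}, a nested expression
$\tau_1(\ell_1,\tau_2(\ell_2,\dots))$, with $\tau_i\in\{\min,\max\}$ and
rational affine forms $\ell_i$ of one non-negative variable, compiles in
polynomial time to width $2$. A shift extends this to any bounded variable.
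If the test in an instruction above is replaced by a linear ramp, the
instruction clamps an affine function between two parallel ones. It is then
such an expression, and has width $2$.

\section{Results for inputs restricted to the encoding set}
\label{sec:restricted}

One-way functions yield pseudorandom functions~\cite{HILL,GGM}. These are
keyed, polynomial-time functions $C\colon\{0,1\}^m\to\{0,1\}$ that no
polynomial-time algorithm with oracle access distinguishes from random ones.
In particular, such an algorithm cannot predict $C$ on a fresh uniform input
with probability $1/2+\Omega(1)$. This is the classical obstruction to
learning~\cite{Val}.

\begin{theorem}\label{thm:encoded}
If one-way functions exist, width $2$ is not learnable under the uniform
distribution on $\DD^{(m)}$, even with $\varepsilon=1/10$.
\end{theorem}

It is not enough to evaluate $C$ on the encodings. A query between them could
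alter the tape and reveal the key. Following the strategy of Angluin and
Kharitonov~\cite{AK}, we make such queries useless. No register is free to
record invalidity, so we hide a random linear checksum in the low digits.

\subsection{Reduction from pseudorandom functions}

Apply Lemma~\ref{lem:circuit} to $C$ with $\nu=2^{-3m}$. Precede the
instructions by the affine map that sends $x(\alpha)$ to
$\sum_i\alpha_i4^{-i}$. Let $\lambda$ be the product of all the slopes,
including that of this map. Now make three changes.
\begin{enumerate}
\item Shift each threshold independently and uniformly in $[-1/100,1/100]$.
\item Draw a vector $\kappa$ with independent uniform entries in
$[0,2^{-2m}]$. Add $(\kappa^{\mathsf T}H)_j/(\lambda_{j+1}\cdots\lambda_T)$ to
$\nu_j$, and subtract $\kappa^{\mathsf T}c$ after the last instruction.
\item Replace each test by a ramp of half-width $2^{-m-1}$.
\end{enumerate}
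Take $5m$ random bits for each uniform choice. Finally apply
$\spike(y)=\max(0,\,1-2^{4m}|y-\nu|)$. The result is a random width-$2$
network $\NN_C$ of size $\poly(m)$. We compare it with
\[
 f_C(x)=\sum_\alpha\spike\bigl(\nu C(\alpha)+\lambda(x-x(\alpha))\bigr).
\]
Only the term of the nearest encoding can be non-zero. So $f_C(x)$ can be
computed with one query to $C$, without the key.

\subsection{Correctness of the reduction}

\begin{claim}[Queries reveal only $f_C$]\label{claim:hidden}
For large $m$, we always have $\NN_C(x(\alpha))=C(\alpha)$. For every fixed
$x\in[0,1]$, we have $\Pr[\NN_C(x)\ne f_C(x)]=O(T2^{-m})$.
\end{claim}

\begin{proof}
The \emph{ideal run} on $x$ uses only the first change. Let $b$ be its
transcript. Each tested value is independent of the shift of its own
threshold. So, except with probability $O(T2^{-m})$, all its margins are at
least $2^{-m}$. On an encoding this always holds.

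Along a fixed transcript, the second change moves the register by at most
$\poly(m)2^{-2m}<2^{-m-1}$. Hence the network avoids the ramps and also has
transcript $b$. Before the spike, its value is the ideal one plus
$\kappa^{\mathsf T}(Hb-c)$.

If the term of $\alpha$ in $f_C(x)$ is non-zero, then
$|\lambda(x-x(\alpha))|\le2\nu$. Since all $\lambda_j\ge1$, the ideal run then
has the transcript of $\alpha$. There are now two cases.

If $b$ is the transcript of some $\alpha$, the checksum vanishes. The network
outputs the term of $\alpha$, and the other terms are zero. At $x=x(\alpha)$
this output is $\spike(\nu C(\alpha))=C(\alpha)$.

Otherwise $f_C(x)=0$, and $Hb-c$ has a non-zero integer entry. The checksum
then moves the value into the support of the spike with probability
$O(2^{-2m})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:encoded}]
Run a supposed learner, answering its queries with $f_C$. These queries are
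independent of the random choices in $\NN_C$. By Claim~\ref{claim:hidden},
with probability $1-o(1)$ the answers are all those of $\NN_C$. The hypothesis
therefore predicts $C(\alpha)$ on a fresh uniform $\alpha$ with probability at
least $\frac23\cdot\frac9{10}-o(1)$. This contradicts pseudorandomness.
\end{proof}

Equivalence queries can be simulated by random examples~\cite{Ang}. So, under
the same assumption, width $2$ is not exactly learnable in polynomial time
from value and equivalence queries either.

\begin{proposition}[Width $1$]\label{prop:one}
A width-$1$ network can be recovered exactly on $[0,1]$ in polynomial time
from value queries.
\end{proposition}

\begin{proof}
By induction on the layers, it is an affine function of $x$ clamped to an
interval. If its values at $0$ and $1$ agree, it is constant. Otherwise,
bisection finds in $O(n)$ steps a point with a value strictly between them.
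The germ there determines the remaining piece.
\end{proof}

\section{The landmark gadget: learning on the whole interval}
\label{sec:landmark}

\begin{theorem}[Main theorem]\label{thm:main}
Width $2$ is learnable under the uniform distribution on $[0,1]$.
\end{theorem}

By Lemma~\ref{lem:attractor}, this follows from a more general statement.

\begin{theorem}\label{thm:general}
Let $f\colon[0,1]\to\R$ be continuous and piecewise affine, with breakpoints,
slopes and intercepts that are rationals of bit-size at most $S$. Suppose that
$f$ has an affine attractor of size at most $z$. Given $S,z,\varepsilon$ and
exact value queries, a randomised algorithm running in time
$\poly(S,z,1/\varepsilon)$ outputs, with probability at least $1-\varepsilon$,
a rational $\ReLU$ network equal to $f$ outside a set of measure at most
$\varepsilon$.
\end{theorem}

The standing conventions apply with $n=\poly(S,z,1/\varepsilon)$. Put
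\[
 \theta=n^{-3},\quad \eta=\frac{\theta}{100n},\quad \xi=n^{-10},\quad
 \ell=n^{10},\quad \Gamma=20\ell,\quad M=\ell^2,\quad
 g=\lceil2\log_2M\rceil .
\]
For a frame $F$, write $V(F)=F([-500,500])$. Most of the work is in the
following proposition.

\begin{proposition}[Landmark gadget]\label{prop:gadget}
Given a rational interval $I$ with $2^{-n}\le|I|\le1$, one can compute in
polynomial time, with probability $1-O(n^{-8})$, one of the following.
\begin{enumerate}
\item An affine function equal to $f$ outside an $O(\theta)$ fraction of $I$.
\item A frame $F=(a,u)$, a finder for which $F$ is heavy and the conclusions
of Lemma~\ref{lem:heavy} hold, and a map $\chi\colon I\to V(F)$ with
$f\circ\chi=f$ outside an $O(\theta)$ fraction of $I$. Moreover, either
\begin{itemize}
\item $\chi$ is the identity and $|I|/2\le u\le3|I|$; or
\item $\chi$ is reduction modulo some $p\in[u/2,u]$ into $[a,a+p)$, and
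$u=O(|I|/M)$.
\end{itemize}
\end{enumerate}
\end{proposition}

The frame in (2) is the landmark. Heaviness is local, so the same finder
recovers the landmark in every copy of $V(F)$.

To prove the proposition we build finders $P_0,P_1,\dots$ for increasing
scales, and auxiliary finders $E_1,E_2,\dots$. Once built, a finder never
changes. In Lemma~\ref{lem:heavy} we use a parameter $\tau$ for the $P_k$ and
a parameter $\tau'\le\tau$ for the $E_k$. Let $B=O(1/\tau)$ be the resulting
sparsity bound for each $P_k$. The remaining parameters are fixed in this
order:
\begin{center}
$\tau$ and $B$ (Claim~\ref{claim:heavy}),\quad
$N$ (Lemma~\ref{lem:zones}),\quad
$\delta$ (Lemma~\ref{lem:descent}),\quad
$\tau'$ (Claim~\ref{claim:tame}).
\end{center}
Each is a fixed polynomial or inverse polynomial, depends only on the earlier
ones, and is the same at all levels.

\subsection{Anchors, leaders and zones}

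Suppose $P_0,\dots,P_i$ and $E_1,\dots,E_i$ have been built. A frame is
\emph{$i$-marked} if it is heavy for one of them. These frames form an
$O(n/\tau')$-sparse set. An \emph{$i$-anchor} is a frame that is heavy for
$P_i$ and tame for these marks. Being an $i$-anchor is $500$-local.

\paragraph*{Pictures.}
Draw $\lceil n^2B/\theta\rceil$ uniform points of $[0,1]$, once and for all.
The \emph{fingerprint} of a frame is the list of the values of its view at
these points. By a union bound over the $2^{O(n)}$ pairs of frames, we may
assume that
\begin{equation}\label{eq:finger}
 \text{views with equal fingerprints agree on $[0,1]$ outside measure }
 \theta/B .
\end{equation}
The \emph{picture} of an $i$-anchor $(a,u)$ is the set of triples
\[
 \bigl((a'-a)/u,\ u'/u,\ \text{fingerprint of }(a',u')\bigr),
\]
over all $i$-anchors $(a',u')$ with $|a'-a|\le3\ell u$ and $u'/u\in[1/4,4]$.
A number $b\in(0,1]$ is a \emph{period} of a picture if the triples with first
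coordinates $t$ and $t+b$ correspond whenever both lie in $[-3\ell,3\ell]$. A
period is itself a first coordinate, so there are finitely many. Let $q$ be
the least one, or $q=1$ if there is none.

If $b>b'$ are periods, then so is $b-b'$: to go from $t$ to $t+b-b'$ inside
the range, pass through $t+b$ or through $t-b'$. Hence every period is a
multiple of $q$.

\paragraph*{Leaders.}
Two $i$-anchors are \emph{neighbours} if their points are within the smaller
of their units, and their units differ by a factor at most $1+1/\ell$. Give
the pictures independent uniform priorities, drawn when first needed. The
\emph{walk} from an anchor moves to a neighbour whose picture has least
priority, as long as this strictly lowers the priority. Ties are broken by
position and then by unit. An anchor from which the walk does not move is an
\emph{$i$-leader}.

Reveal priorities in the order in which the walk examines them. Every step
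requires a new record minimum, and there are $2^{O(n)}$ pictures. The expected
number of steps is thus $O(n)$. For each fixed anchor,
\begin{equation}\label{eq:walk}
 \Pr[\text{its walk has more than $\ell$ steps}]=O(n/\ell).
\end{equation}
In $\ell$ steps, the unit changes by a factor at most $3$ and the point moves
by at most $3\ell$ initial units.

Set $Q_i(F)=\bot$ if $F$ is not an $i$-anchor. Otherwise $Q_i(F)$ consists of
the picture of $F$, together with the end of its walk if that is reached
within $\ell$ steps. The function $Q_i$ is $\Gamma$-local. By
Lemma~\ref{lem:heavy}, it is computed reliably from the $\Gamma$-view, by
polynomially many runs of finders already built. So Lemma~\ref{lem:table}
applies to it.

\paragraph*{Zones.}
Leaders can still be numerous where the pictures are periodic, so we group
them. Let $F=(a,u)$ be an $i$-leader with picture $\pi$, and let $q$ be as
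above. Write
\[
 F_t=(a+tqu,\,u),\qquad w_j=3^jqu .
\]
The \emph{zone} of $F$ is the set of the $F_t$, $t\in\Z$, that are $i$-leaders
with picture $\pi$. Its \emph{sequence} has $s(t)=1$ exactly when some
$F_{t'}$ with $|t-t'|<1/q$ is in the zone. The zone \emph{covers} the cell
$[a+tqu,\,a+(t+1)qu)$ when $s(t)=1$. Another base point in the same zone
gives a shift of the same sequence. Every maximal run of ones has length at
least $1/q$.

\begin{lemma}[Zones]\label{lem:zones}
\hfill
\begin{enumerate}
\item We have $q\ge1/B$. If $s(t)=1$, then $F_t$ is a frame with the
fingerprint of $F$.
\item For each $i$ and $v$, every point is covered by $O(\ell)$ zones of
$i$-leaders with unit in $[v,2v)$.
\item For each $i$, the sequences of the zones satisfy the hypothesis of
Lemma~\ref{lem:descent}, with $N=O(n^3\ell\,\Gamma^2B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) This is clear if $q=1$. Otherwise $q$ is a period. Around each member
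$F_{t'}$ of the zone, all $F_t$ with $|t-t'|\le1/q$ are then anchors with the
same fingerprint. Sparsity gives $1/q\le B$.

(2) We first show that distinct neighbouring leaders $F,F'$ are in the same
zone. They have the same priority, hence the same picture. Write
$F'=F\circ\omega$ with $\omega(t)=b+\lambda t$. For $m\le\ell$ we have
$|\omega^m(0)|\le3\ell$ and $\lambda^m\in[1/3,3]$. So if $F\circ\omega^m$ is
an anchor, it appears in the picture of $F$. Equality of pictures then makes
$F'\circ\omega^m=F\circ\omega^{m+1}$ an anchor.

By induction, $\lambda^\ell$ is a ratio of two units of frames. Its numerator
and denominator are therefore at most $2^{10n}$. As $\lambda$ is rational and
$\ell>10n$, this forces $\lambda=1$. Now $|b|$ is a period, hence a multiple
of $q$, and $F'$ is in the zone of $F$.

A covered point is within $4v$ of a member of the zone. Split this
neighbourhood into intervals of length $v$, and split $[v,2v)$ into $\ell$
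ranges of ratio at most $1+1/\ell$. Leaders in the same interval and the same
range are neighbours. This proves (2).

(3) Suppose $d_j(t)\ge1/2$. The factor of radius $4\cdot3^j$ around $t$ is
determined by values of $Q_i$. These depend only on $f$ within distance
$4w_j+(\Gamma+1)u$ of $a+tqu$. This interval has the point of a leader in its
interior, so it has a copy meeting $A$. By locality, the copy carries the
factor to an identical factor of another zone. Thus it suffices to consider
factors located within $O(w_j+\Gamma u)$ of a point of $A$.

Fix that point and dyadic ranges for $u$ and $q$, in $O(n^3)$ ways. Each zone
concerned covers length $\Omega(w_j+u)$ inside a fixed interval of length
$O(w_j+\Gamma u)$. By (2), there are $O(\ell\Gamma)$ such zones. From each we
need $O(3^j+\Gamma/q)=O(\Gamma B3^j)$ consecutive letters. Concatenate all
these words to obtain $W_j$.
\end{proof}

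Once the level-$i$ zones are defined, draw for each $j\le2n$ a threshold
$\beta_{i,j}$ uniformly from
\[
 \bigl(1-(4j+3)\eta,\ 1-(4j+1)\eta\bigr),
\]
with its own offsets for Lemma~\ref{lem:descent}. A descent that starts at
scale $j$ uses $\beta_{i,j}$ at all smaller scales. The \emph{landing point}
of a crossing is the point of the member of the zone whose index is nearest
to the foot, the left one in case of a tie. This index is within $1/q+1$ of
the foot.

\subsection{Construction of the finders}

The \emph{impurity} of an interval is the least fraction of it on which $f$
differs from a single affine function. It can be estimated reliably by
sampling germs. To \emph{perturb} an interval of length $r$ is to move its two
endpoints independently and uniformly by at most $\eta r$.

\paragraph*{The finder $P_0$.}
Take the affine pieces just inside the two ends of the seed, and intersect
their graphs. If this gives a breakpoint in the seed, return the frame there
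with unit in $[r,2r)$.

Consider a frame with unit $u\le2^{-n-1}$. It is returned by every seed with
length in $(u/2,u]$ that has its point in the interior. Its mass is therefore
at least $\ln2$. The same holds for all smaller ranks, so it is a $0$-anchor.

\paragraph*{The finder $P_k$.}
This finder has its own tables for $Q_0,\dots,Q_{k-1}$, and uses them in place
of these functions. In particular, it evaluates a letter of a zone sequence by
$O(B)$ table calls. On a seed of length $r$ it proceeds as follows.
\begin{enumerate}
\item \emph{Shrink.} Consider the subintervals of length $r/M$ on a grid of
spacing $\eta r/M$. Estimate their impurities to within $\eta$, and choose the
largest. Perturb that interval and run $P_{k-1}$ on it.
\item \emph{Elect.} If the result is a frame, look up the leader $F$ at the
end of its walk and the picture $\pi$ of $F$. Set $i=k-1$ and $j=0$. If the
result is a state $(i,F,\pi,j)$, keep it.
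\item \emph{Grow.} While $w_j<10r$, estimate $d_{j+1}(0)$ for the zone of $F$
to within $\eta$. If the estimate is at least $1-4(j+1)\eta$, increase $j$ by
one; otherwise go to step~4. If the loop ends, return the state $(i,F,\pi,j)$.
\item \emph{Land.} Using $\beta_{i,j}$, compute $\widehat C$ at scale $j$ for
the range $[-3^j,3^j]$. Jitter its least point, descend, and find the landing
point. Return the frame there with unit in $[r,2r)$.
\end{enumerate}
All our finders fail if an instruction cannot be carried out, if $j$ would
exceed $2n$, or if a query would leave the permitted range.

\paragraph*{Training.}
Let $I$ be the interval of Proposition~\ref{prop:gadget}, and let $K\le n$ be
least with $|I|M^{-K}\le2^{-n-3}$. Perturb $I$ to obtain a seed $I_K$. Apply
the selection and perturbation of step~1 repeatedly, to obtain seeds
$I_{K-1},\dots,I_0$. Their distribution does not involve any table.

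For $k=1,\dots,K$ in turn, we train the tables of $P_k$. Run $P_k$ on
independent samples of $I_k$, and compare each call to its own tables with the
true value. At the first discrepancy, update the table and start a new run.
Stop when $n/\xi$ consecutive runs show no discrepancy. By
Lemma~\ref{lem:table} this takes polynomially many runs. Tables that err in
more than a fraction $\xi$ of runs pass the stopping test with probability at
most $e^{-n}$. So we may assume that
\begin{equation}\label{eq:trained}
 \Pr[\text{a table of $P_k$ errs in a fresh run on }I_k]\le\xi .
\end{equation}

\paragraph*{The finder $E_k$.}
This finder tries to join a descent of $P_k$ part of the way down. Its only
purpose is to mark landing points at intermediate scales. On the seed
$[x,x+r]$, it chooses uniformly integers $i<k$, $j\le j^*\le2n$ and $e\le10n$,
all non-negative, and a picture $\pi$ stored in the table of $P_k$ for $Q_i$.

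It then draws a small seed from $\mu$, conditioned to have length in
$[2^{-e-2}r,2^{-e}r]$ and left endpoint within $50r$ of $x$, and runs $P_i$ on
it. If this returns a frame $F$, it draws a uniform integer $t$ with
$|t|\le3^{j+1}$. It descends from $(j,t)$ using $F$, $\pi$, $\beta_{i,j^*}$
and the tables of $P_k$. It returns the frame at the landing point with unit
in $[r,2r)$.

\begin{remark}[Running time and precision]\label{rem:time}
The finder $P_k$ calls $P_{k-1}$ once. The rest of its work is bounded by a
polynomial independent of $k$, by Lemma~\ref{lem:table}(3). Likewise $E_k$
calls one $P_i$ once. No finder computes a true mark or a true value of $Q_i$.
Hence the costs add over the levels, and the whole construction is polynomial.
We impose a polynomial clock to cover the failure events.

Frames and the charts $F_t$ that we use have bit-size $O(n)$. A position stored
in a new table is a sample point, or is obtained from such charts and at most
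one previously stored position by a change of coordinates. So bit-sizes also
grow additively.

We describe uniform choices as real numbers, and masses refer to this
description. A random real affects the discrete course of a run only through
comparisons with $2^{\poly(n)}$ possible values, and has density at most
$2^{\poly(n)}$. Rounding it to polynomially many bits, in the coordinates of
the view being queried, changes that course with exponentially small
probability. All the reliable computations thus run in the usual bit model.
\end{remark}

\subsection{Correctness of the gadget}

Assume that $I$ has impurity at least $\theta$. After training, we run $P_K$
once on a fresh $I_K$. This calls each $P_k$ on a seed $I_k$. Probabilities
below are over both the construction and this run. The conclusions of
Lemmas~\ref{lem:heavy} and~\ref{lem:descent} hold for all our thresholds,
except with probability $O(n^2\xi)$.

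Write $r=|I_k|$. The call to $P_k$ is \emph{correct} if it returns a
$k$-anchor, or a state $(i,F,\pi,j)$ with the following properties. The frame
$F$ is an $i$-leader with picture $\pi$, its unit is at most $7r/M$, its point
is within $r$ of $I_k$, and
\begin{equation}\label{eq:state}
 10r\le w_j<30r,\qquad d_j(0)\ge1-(4j+1)\eta .
\end{equation}

\begin{claim}[The bottom level]\label{claim:base}
The call to $P_0$ is correct.
\end{claim}

\begin{proof}
An interval of impurity at least $\theta'$, where $\theta'\le1/4$, has a
subinterval $M$ times shorter with impurity at least $\theta'$. Otherwise each
such subinterval would have an affine function that is right on more than a
fraction $1-\theta'$ of it. This function cannot change as the subinterval
slides, and tiling gives a contradiction.

The grid, the estimates and the perturbation lose at most $8\eta$ per level.
So $I_0$ has positive impurity. Its length is below $2^{-n-2}$, so it contains
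exactly one breakpoint, in its interior. The frame returned is a $0$-anchor.
\end{proof}

Now suppose the call to $P_{k-1}$ is correct. By \eqref{eq:walk} and
\eqref{eq:trained}, except with probability $O(n/\ell+\xi)$, the walk ends in
time and $P_k$ behaves as if its tables were exact. Here \eqref{eq:walk}
applies because the level-$(k-1)$ priorities are independent of the output of
$P_{k-1}$.

Step~3 starts with $w_j<10r$ and $d_j(0)\ge1-(4j+1)\eta$, and preserves the
second inequality. The unit and position of $F$ are as required, since $M$ is
much larger than the distance travelled by a walk. All units in the run are at
least $2^{-2n}$, and $q\ge1/B$, so $j$ stays below $2n$. A returned state is
therefore correct.

If step~4 is reached, then $d_{j+1}(0)<\beta_{i,j}<d_j(0)$. By
\eqref{eq:means} there is a $j$-crossing in $[-3^j,3^j]$. By
Lemma~\ref{lem:descent}, the step returns a frame at the landing point of a
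crossing within $(1+\delta)3^j$ of $0$. Its queries stay within
$10w_j+2\Gamma u$ of the point of $F$, which is in the permitted range. Also,
\begin{equation}\label{eq:scale}
 r/(4M)\le\max(u,w_j)<10r .
\end{equation}
The lower bound comes from $u$ if $i=k-1$, and from the previous state
otherwise. Call this outcome a \emph{proper landing}. It remains to show that
the returned frame is heavy and tame.

\begin{claim}[Landings are heavy]\label{claim:heavy}
For a suitable inverse polynomial $\tau$, the probability that $P_k$ lands
properly on a frame that is not heavy for $P_k$ is at most $\xi$.
\end{claim}

\begin{proof}
Condition on the interval $I^\circ$ whose perturbation is $I_k$, and let
$r^\circ$ be its length. It is independent of the construction. Consider the
$j$-crossings, for $\beta_{i,j}$, of level-$i$ zones with $i<k$, that are
located within $20r^\circ$ of $I^\circ$ and satisfy
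$r^\circ/(5M)\le\max(u,w_j)\le20r^\circ$. A \emph{candidate} is a frame with
unit in $[r^\circ/2,4r^\circ]$ at the landing point of such a crossing. Every
proper landing returns a candidate.

Fix $i$, $j$ and a dyadic range for $u$. For one zone, the total variation of
$d_j$ on the relevant range is at most twice the number of nearby runs of
ones. It is also at most $2\cdot3^{-j}$ times the number of nearby ones. Since
runs have length at least $1/q$, it is
\[
 O\left(\frac{\text{length covered within distance $O(r^\circ)$ of }I^\circ}
             {\max(u,w_j)}\right).
\]
By Lemma~\ref{lem:zones}(2), the sum over the zones is $O(\ell M)$. The
threshold $\beta_{i,j}$ is independent of these zones, and uniform on an
interval of length $2\eta$. So the expected number of crossings is
$O(\ell M/\eta)$, and the expected number of candidates is
$O(n^3\ell M/\eta)$.

Given $I^\circ$, the seed $I_k$ has density $O(\eta^{-2})$ with respect to
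$\mu$. A frame that is not heavy has mass below $2\tau$, so it is returned
with probability $O(\tau/\eta^2)$. The probability in the claim is therefore
$O(\tau n^3\ell M/\eta^3)$. The coefficient of $\tau$ does not involve $\tau$
or $B$, so we can choose $\tau$ to make this at most $\xi$.
\end{proof}

\begin{claim}[Landings are tame]\label{claim:tame}
For a suitable inverse polynomial $\tau'$, the probability that $P_k$ lands
properly on a frame that is heavy for $P_k$ but not tame for the $k$-marks is
$O(n\xi)$.
\end{claim}

\begin{proof}
Fix the construction. Let the descent start at scale $j^*$, in a level-$i$
zone with unit $u$ and picture $\pi$. Consider a scale $j\le j^*$ with
$w_j\ge\Gamma u$. Condition on the run just before the jitter at scale $j$,
assuming no error so far. The descent is following a $j$-crossing $c$, with
landing point $b$. Let $p$ be the conditional probability that the rest of the
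run has no error and reaches $b$. The event that it does so while $p<\xi$ has
probability at most $\xi$. Discarding these $O(n)$ events, we may assume that
$p\ge\xi$ at every such scale.

We show that the frame $(b,v)$ with $v\in[w_j,2w_j)$ is then heavy for $E_k$.
Consider the seeds of $E_k$ with length in $(v/2,v]$ and left endpoint within
$v/2$ of $b$. They have measure $\Omega(1)$. On each of them:
\begin{itemize}
\item There are $O(n^2\Gamma B)$ level-$i$ pictures, by
Lemma~\ref{lem:views}. So with probability $\Omega(1/(n^6\Gamma B))$, the
finder chooses the right $i,j,j^*,\pi$, and an $e$ whose range of lengths
contains $[u/2,u]$.
\item Since $d_j(c)\ge1/2$, the zone has $\Omega(w_j/u)$ members within $3^j$
indices of $c$. They lie within $5w_j$ of $b$, and each has mass at least
$\tau$ for $P_i$. The small seeds include all those that contribute to these
masses, and have total measure $O(w_j/u)$. So $P_i$ returns one of these
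members with probability $\Omega(\tau)$.
\item The index $t$ then equals each possible outcome of the jitter with at
least $\Omega(\delta)$ times its probability under the jitter.
\end{itemize}
From there, $E_k$ runs the same routine as $P_k$, with the same tables, on the
same progression of charts. Its queries stay in the permitted range, because
$\Gamma u\le w_j$. Thus $(b,v)$ has mass
$\Omega(\xi\delta\tau/(n^6\Gamma B))$ for $E_k$. Choose $2\tau'$ below this
bound.

Now list the $k$-marked frames at $b$. The frame $(b,u)$ is an $i$-anchor, so
it is marked and tame. Above it, we have just found a mark for every $w_j$
between $\Gamma u$ and $w_{j^*}$. The returned frame is marked too, since it
is heavy for $P_k$. By \eqref{eq:scale}, consecutive units in this list have
ratio at most $8M\Gamma\le2^g$. So the returned frame is tame.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gadget}]
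Estimate the impurity of $I$ to within $\theta$. If the estimate is at most
$2\theta$, return the affine piece seen most often. Otherwise, build the
finders and make the run analysed above. By
Claims~\ref{claim:base}--\ref{claim:tame} and a union bound over the levels,
the call to $P_K$ is correct except with probability
$O(n^2\xi+n^2/\ell)=O(n^{-8})$.

If it returns a $K$-anchor, output this frame, the finder $P_K$, and the
identity map. If it returns a state $(i,F,\pi,j)$, output $F=(a,u)$, the
finder $P_i$, and reduction modulo $p=\lfloor1/q\rfloor qu$.

In the second case, the $3^j$ cells centred at index $0$ cover $I$ and have
total length $O(|I|)$. By \eqref{eq:state}, at most a fraction $\theta$ of
them have $s(t)=0$. Any other cell $t$ is translated by $\chi$ to a cell $t'$
with $0\le t'<1/q$, so that $s(t')=1$. By Lemma~\ref{lem:zones}(1), the frames
$F_t$ and $F_{t'}$ have the same fingerprint, and $\theta/B\le\theta q$. By
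\eqref{eq:finger}, $f\circ\chi=f$ outside a fraction $\theta$ of that cell.
\end{proof}

\subsection{From landmarks to a hypothesis}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We keep a queue of intervals, called \emph{blocks}, which initially contains
$[0,1]$. We also keep a list of \emph{representative} frames, each with a
finder for which it is heavy.

A block shorter than $2^{-n}$ has at most one breakpoint. We recover $f$ on it
exactly from the germs at its ends. To any other block $I$ we apply
Proposition~\ref{prop:gadget}. In case (1), we store the affine function.

In case (2), we have a frame $F=(a,u)$ and a map $\chi$, and we try to match
$F$. For each representative $R=(a_R,u_R)$ with
$\lfloor\log_2u_R\rfloor=\lfloor\log_2u\rfloor$, list the frames $F'$ that are
heavy for the finder of $R$, with point within $u$ of $a$ and unit in
$[u/2,2u]$. For each of them, test whether $\psi=R\circ(F')^{-1}$ satisfies
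$f\circ\psi=f$ at $n/\theta$ random points of $V(F)$. Accept the first $\psi$
that passes. We may assume that it is right outside a fraction $\theta$ of
$V(F)$. Note that $\psi(V(F))\subseteq R([-1002,1002])$.

If no map passes, $F$ becomes a new representative $R$, and $\psi$ is the
identity. We cut $R([-1002,1002])$ into blocks of length $u_R/n^3$ and add
them to the queue. In both cases, the hypothesis on $I$ sends $x$ to
$\psi(\chi(x))$, and then applies the hypothesis of the block of $R$
containing this point. That block has length at most $6|I|/n^3$. So the
recursion is well founded, with depth at most $n$.

\medskip\noindent\textbf{Number of blocks.}
For each frame $F=(a,u)$, fix a copy $\varphi_F$ of $F([-10^4,10^4])$ whose
image contains some $\alpha\in A$. Write $\varphi_F\circ F=(a^*,u^*)$ and
$e=\lfloor\log_2u^*\rfloor$. Give $F$ the signature
\[
 \bigl(\lfloor\log_2u\rfloor,\ \alpha,\ e,\
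 \lfloor(a^*-\alpha)/2^e\rfloor\bigr).
\]
There are $O(n^3)$ signatures.

Suppose $F$ has the signature of an existing representative $R$. The two
copied frames have points within $2^e$ of each other and units in
$[2^e,2^{e+1})$. So $F'=\varphi_F^{-1}\circ\varphi_R\circ R$ is a frame in the
range that we search, with the same $500$-view as $R$. It is therefore heavy
for the finder of $R$, and is listed. Its map
$\psi=\varphi_R^{-1}\circ\varphi_F$ preserves $f$ on all of $V(F)$, so $F$ is
matched.

Hence representatives have distinct signatures. There are $O(n^3)$ of them,
and $O(n^6)$ blocks. The algorithm takes polynomial time, and all its calls to
Proposition~\ref{prop:gadget} succeed with probability $1-O(n^{-2})$.

\medskip\noindent\textbf{Error.}
The \emph{error} of a block is the fraction of it on which its hypothesis
differs from $f$. Let $x$ be uniform in a block $I$ of type (2). Then
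$f(\chi(x))=f(x)$ except with probability $O(\theta)$. The distribution of
$\chi(x)$ is within $O(1/M)$, in total variation, of the uniform distribution
on the interval $\chi(I)$, whose length is at least $u/3$. So $\psi$ changes
the value of $f$ with probability $O(\theta)$.

The interval $\psi(\chi(I))$ has length at least $u_R/6$. Apart from a
fraction $O(n^{-3})$, it is a union of whole blocks of $R$. Thus the error of
$I$ exceeds the largest error of these blocks by $O(n^{-3})$. Summing over the
depth, the error on $[0,1]$ is $O(n^{-2})$.

\medskip\noindent\textbf{Conversion to a network.}
Reduction modulo $p$ is a sequence of $O(n)$ conditional subtractions of
multiples $2^ip$, after one translation. So the hypothesis is an acyclic
program of polynomial size, with one real register, affine updates, and
comparisons with constants. Process its instructions in topological order,
with one indicator neuron for each. For a bit $b$ and $|y|\le Y$, the product
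$by$ is computed exactly as
\[
 \ReLU(y+Yb-Y)-\ReLU(-y+Yb-Y).
\]
Replace each comparison by a ramp. There are $2^{\poly(n)}$ execution paths.
Along each of them, every compared quantity is an affine function of $x$ with
slope at least $2^{-\poly(n)}$. With ramps of width $2^{-\poly(n)}$, the
inputs that enter a ramp thus have measure at most $n^{-2}$. On all other
inputs, the network equals the hypothesis. Since $n\ge1/\varepsilon$ is large,
the theorem follows.
\end{proof}

\noindent\textbf{Consequences.}
A \emph{string attractor} is a set of positions such that every factor of the
string has an occurrence containing one of them. A string with $z$ phrases in
its LZ77 parsing, or generated by a straight-line grammar of size $z$, has a
string attractor of size $O(z)$~\cite{KP}.

\begin{corollary}[Compressible strings]\label{cor:strings}
Let $w\in\{0,1\}^m$ have a string attractor of size at most $z$. Given
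$m,z,\varepsilon$ and random access to $w$, one can compute in time
$\poly(z,\log m,1/\varepsilon)$, with probability at least $2/3$, a Boolean
circuit that maps $i$ to $w_i$ for all but $\varepsilon m$ indices $i$.
\end{corollary}

\begin{proof}
Call the multiples of $h=1/(2m-1)$ knots. Let $f=w_i$ on $[2ih,(2i+1)h]$ for
$0\le i<m$, and interpolate linearly between these plateaus. On any interval,
$f$ is determined by the factor of $w$ whose plateaus are at distance less
than $h$. An occurrence of this factor through an attractor position gives a
translated copy that comes within $h$ of the corresponding plateau. If $f$ is
not affine on the interval, this copy contains a knot within $2h$ of that
plateau. So $O(z)$ knots form an affine attractor.

Apply Theorem~\ref{thm:general} with accuracy $\varepsilon/20$. Evaluate the
hypothesis at one common random offset in all the plateaus. They occupy at
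least half of $[0,1]$, so Markov's inequality gives the result.
\end{proof}

\subsection{The other side of the threshold: width $3$}

\begin{theorem}\label{thm:three}
If one-way functions exist, width $3$ is not learnable under the uniform
distribution on $[0,1]$, even with $\varepsilon=1/10$.
\end{theorem}

\begin{proof}
Let $C$ be a pseudorandom function on $m$ bits. We extract bits with the tent
map, as in~\cite{Tel,VYS}. Put $x_0=x$,
$x_i=2\min(x_{i-1},1-x_{i-1})$ and $\alpha_i=[x_{i-1}>1/2]$.

One register holds $x_i$. A second accumulates $y=\sum_i\alpha_i4^{-i}$, with
each test replaced by a ramp of half-width $2^{-m-3}$. A ramp is a difference
of two $\ReLU$s, which the third neuron computes one after the other.
Constant shifts keep the registers non-negative. If $x_m\in[1/8,7/8]$, every
earlier $x_i$ is at distance at least $2^{-m-3}$ from $1/2$, so $y$ is exact.

Now run Lemma~\ref{lem:circuit} on $y$, with $\nu=1$ and ramps of half-width
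$1/100$. This uses two neurons, while the third carries $x_m$. Output
\[
 \min\bigl(\max(y,0),\,b(x_m)\bigr),\qquad
 b(t)=\max\bigl(0,\min(1,\,8t-1,\,7-8t)\bigr).
\]
The function $b$ vanishes outside $[1/8,7/8]$. So this width-$3$ network
equals $C(\alpha)\,b(x_m)$ at \emph{every} $x\in[0,1]$, and each query to it
can be answered with one query to $C$.

The event $x_m\in[1/4,3/4]$ has probability $1/2$. On this event $b(x_m)=1$
and $\alpha$ is uniform. A hypothesis with error at most $1/10$ therefore
predicts $C$ on a fresh input with probability at least $4/5$. A learner would
give overall success probability $\frac23\cdot\frac45>\frac12$, up to a
negligible loss from sampling $x$ with finitely many bits. This contradicts
pseudorandomness.
\end{proof}

\section{Summary and open problems}

Rational $\ReLU$ networks of width $2$ on $[0,1]$, of any depth, can be
reconstructed from exact value queries in polynomial time, up to a set of
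small measure (Theorem~\ref{thm:main}). If one-way functions exist, neither a
third neuron (Theorem~\ref{thm:three}) nor a change to the uniform
distribution on the encoding set (Theorem~\ref{thm:encoded}) is compatible
with such an algorithm. With Proposition~\ref{prop:one}, this classifies all
widths for both distributions.

The reason for the threshold is geometric. Two neurons can run any circuit on
a thin set of inputs. But their reachable states lie on few lines, which forces
the function to repeat itself on the rest of the interval. The landmark gadget
shows that these repetitions can be found without access to the weights.

Several questions remain: (i)~whether the hypothesis can itself have width
$2$; (ii)~whether the running time can be brought down to a polynomial of
small degree; (iii)~whether learning remains possible when the answers have
inverse polynomial noise; and (iv)~whether width $d+1$ is learnable under the
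uniform distribution on $[0,1]^d$, for a fixed $d\ge2$.

\end{document}
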